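# The price of online PCA is $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass PCA algorithms with near-linear memory are minimax optimal, and on low-rank data they converge exponentially fast. We show that they cannot match batch PCA distribution by distribution, and we determine the exponent of the loss. For every $n\ge d^5$ there is a family of Gaussian distributions on $\mathbb R^d$ whose top principal component batch PCA finds from $O(n)$ samples, while every one-pass algorithm with $d^{1+o(1)}$ bits of memory needs $n\,d^{1/4-o(1)}$ samples to reach any constant correlation with it. No restriction is placed on the update rule or the running time. Conversely, a tuned and extrapolated form of Krasulina's method comes within a factor $\tilde O((1+r)^{1/4})$ of the batch benchmark on every Gaussian distribution with an eigengap, where $r<d$ is the noise-over-signal ratio.

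## 1 Introduction

Let $X\in\mathbb R^d$ be centered, with covariance $\Sigma$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. In stochastic $k$-PCA we receive independent copies of $X$ and estimate the top $k$-dimensional eigenspace of $\Sigma$. The phenomenon studied here already appears for $k=1$ and Gaussian $X$. We write $u$ for the top eigenvector and measure an estimate $\hat w$ by $\sin^2(\hat w,u)$.

**Batch PCA.** The top eigenvector of the empirical covariance of $m$ samples is asymptotically normal, with total variance $V(\Sigma)/m$ (Anderson, 1963), where
$$V(\Sigma):=\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}.$$
We therefore take $V(\Sigma)/\zeta$ as the benchmark sample size for error $\zeta$. Forming the empirical covariance takes memory of order $d^2$.

**Multi-pass methods.** The power method and VR-PCA (Shamir, 2015) compute the same eigenvector with $O(d)$ numbers of working memory, but they revisit a stored dataset.

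**Online PCA.** The methods of Oja and Krasulina keep $O(d)$ numbers and see each sample once. Tang (2019) showed that on low-rank data a matrix form of Krasulina's method converges exponentially from a good start, with no variance reduction. That paper also asks how the behavior changes as the *noise-over-signal ratio*
$$r(\Sigma):=\sum_{j\ge2}\lambda_j/\lambda_1$$
grows.

**Minimax optimality.** Online methods are known to match, up to logarithms, the minimax bound $d\lambda_1\lambda_2/(\lambda_1-\lambda_2)^2$ of Vu and Lei (2013). This is the value of $V$ when the tail of the spectrum is flat. For other spectra it can exceed $V$ by a factor of order $d$.

These results leave a basic question open. On the distribution at hand, does a truly online algorithm need more data than batch PCA?

### 1.1 Our result: a polynomial gap, with its exact exponent

It does. Theorem 1 gives Gaussian distributions on which $O(V)$ samples suffice for batch PCA, while an online algorithm with $S\le d^{5/4-o(1)}$ bits and $T$ samples needs
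$$S\,T\ \ge\ V\,d^{5/4-o(1)}.$$
With near-linear memory the loss is a factor $d^{1/4-o(1)}$. In particular, the ability to revisit data, on which variance reduction relies, saves a polynomial factor in the number of samples.

Theorem 2 shows that the loss relative to the benchmark never exceeds $\tilde O((1+r)^{1/4})$. On effectively low-rank data, being online thus costs only logarithmic factors. In the worst case it costs $d^{1/4\pm o(1)}$.

## 2 Preliminaries

**Notations.** The letters $C,c$ denote positive absolute constants. For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The space of symmetric $D\times D$ matrices is $\mathrm{Sym}(D)$. We write $W\sim\mathrm{GOE}(D)$ for a centered Gaussian element of $\mathrm{Sym}(D)$ with covariance $(2/D)\,\mathrm{Id}$. Asymptotic notation refers to $d\to\infty$.

**Assumptions.** The samples $X_1,\dots,X_T$ are i.i.d. $N(0,\Sigma)$, and $\lambda_1>\lambda_2$.

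**Definition 1 (Online algorithm).** An $S$-bit online algorithm has states $\sigma_t=f_t(\sigma_{t-1},X_t,\omega)\in\{0,1\}^S$ and outputs a unit vector $\hat w=f(\sigma_T,\omega)$. The maps are arbitrary measurable functions. The random string $\omega$ is independent of the data and is not charged to memory.

### 2.1 Cited facts

Besides standard Gaussian and information inequalities, we use the following.

**(F1)** For $W\sim\mathrm{GOE}(D)$, the two largest eigenvalues are $2+O_P(D^{-2/3})$ (Tracy and Widom, 1996), and $\mathbb P(\|W\|>3)\le2e^{-D/4}$ (Davidson and Szarek, 2001).

**(F2)** Let $m_{\rm sc}(z)=(z-\sqrt{z^2-4})/2$ and fix $a>0$. For large $D$, every fixed unit vector $x$ and every real $z\in[2+D^{-2/3+a},10]$ satisfy
$$|x^\top(z-W)^{-1}x-m_{\rm sc}(z)|\le D^{-1/2+a}(z-2)^{-1/4}$$
with probability at least $1-D^{-10}$ (Knowles and Yin, 2013).

**(F3)** If $d^3/m\to0$, the empirical covariance of $m$ samples of $N(0,I_d)$ is within $o(1)$ in total variation of $I+\sqrt{d/m}\,W$, where $W\sim\mathrm{GOE}(d)$ (Jiang and Li, 2015; Bubeck et al., 2016).

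**(F4)** A smooth positive probability density $h$ on the unit sphere of $\mathbb R^D$, relative to the uniform law, satisfies (Mueller and Weissler, 1982)
$$\int h\log h\le\frac1{2(D-1)}\int h\,\|\nabla\log h\|^2.$$

## 3 Main results

**Theorem 1 (Lower bound).** Fix $\delta\in(0,1/4)$ and $\zeta\in(0,1)$. For all large $d$ and every $n\ge d^5$ there is a nonempty family $\mathcal S$ of $d\times d$ covariance matrices with the following properties. The $o(1)$ terms are uniform in $n$, in $\Sigma$ and in the algorithm.

(a) Every $\Sigma\in\mathcal S$ has $\|\Sigma-I\|=o(1)$ and $V(\Sigma)=(1+o(1))n$. There are numbers $\hat\lambda,g$, common to the whole family, such that
$$g\le\lambda_1-\lambda_2\le2g,\qquad 0\le\hat\lambda-\lambda_1\le g\,d^{-\delta/4}.$$

(b) For every $\Sigma\in\mathcal S$, batch PCA on $\lceil200n/\zeta\rceil$ samples has $\sin^2(\hat w,u)\le\zeta$ with probability $1-o(1)$.

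(c) Let $1\le S\le d^{5/4-\delta}$ and $ST\le n\,d^{5/4-\delta}$. For every $S$-bit online algorithm using $T$ samples, there is a $\Sigma\in\mathcal S$ with
$$\mathbb P\big(\langle\hat w,u\rangle^2\ge\zeta\big)=o(1).$$

The matching algorithm runs Krasulina's update with the squared projection replaced by a constant $\hat\lambda$, and it extrapolates between epochs.

> **Algorithm 1 (Extrapolated Krasulina).**
>
> **Input:** $\hat\lambda,g,\bar V,\bar r,\zeta$. Set
> $$\Lambda=\log(2d/\zeta),\quad \Delta=g\sqrt{1+\bar r},\quad \alpha=\sqrt{g/(2\Delta)},\quad \beta=\tfrac{1-\alpha}{1+\alpha},$$
> $$R=\lceil10\Lambda\rceil,\quad K=\lceil C_0\Lambda/\alpha\rceil,\quad B=\lceil C_1\Lambda^2(1+\bar V/\zeta)\rceil,\quad \eta=1/(B\Delta).$$
> Draw $w\sim N(0,I_d)$ and run $R+1$ *stages*. A stage sets $w^-\leftarrow w$ and then repeats the following *epoch* $K$ times.
>
> 1. Set $z\leftarrow w+\beta(w-w^-)$.
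> 2. For each of the next $B$ samples $X$, set $z\leftarrow z+\eta(XX^\top z-\hat\lambda z)$.
> 3. Set $(w^-,w)\leftarrow(w,z)$.
>
> **Output:** $\hat w=w/\|w\|$.

**Theorem 2 (Upper bound).** There are absolute constants $C_0,C_1,C$ for which the following holds. Let $d\ge2$ and $\zeta\in(0,1)$, and suppose
$$g\le\lambda_1-\lambda_2\le2g,\qquad 0\le\hat\lambda-\lambda_1\le\frac g{C\Lambda},\qquad V(\Sigma)\le\bar V,\qquad r(\Sigma)\le\bar r\le d.$$
Then Algorithm 1 has $\sin^2(\hat w,u)\le\zeta$ with probability at least $0.9$. It uses
$$T\le C\,(1+\bar r)^{1/4}\,(1+\bar V/\zeta)\,\log^4(2d/\zeta)$$
samples, $O(d)$ arithmetic operations per sample, and $O(d\log(dT/\zeta))$ bits.

**Comparison between the two theorems.** By Theorem 1(a), one choice of inputs tunes Algorithm 1 for the entire hard family. The lower bound therefore applies to algorithms with the same prior knowledge. For $n=\mathrm{poly}(d)$ and constant $\zeta$, Algorithm 1 solves the family with $O(d\log d)$ bits and $\tilde O(nd^{1/4})$ samples. Since $\delta$ is arbitrary, the exponent $1/4$ cannot be improved in either theorem.

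**General $k$.** The separation extends to $k$-PCA for $k\le d$, through the covariances $\Sigma\oplus2I_{k-1}$. An online algorithm can generate the extra coordinates from $\omega$.

Let $U^*$ be the true projector, and suppose a rank-$k$ projector $P$ has $k-\operatorname{tr}(U^*P)\le1/2$. Then its upper $d\times d$ block $P_{11}$ has trace at most $3/2$, and $u^\top P_{11}u\ge1/2$. An eigenvector of $P_{11}$, drawn with probability proportional to its eigenvalue, has $\mathbb E\langle\hat w,u\rangle^2\ge1/3$. So (c) carries over.

Part (b) carries over as well. Block-diagonalizing the empirical covariance rotates it by $o(1)$ and changes its upper block by $O(d/n)=o(g)$, which Proposition 4 tolerates. With $\tilde O(dk)$ bits, the gap is polynomial for all $k\le d^{1/4-2\delta}$.

### 3.1 Related works

Guarantees for streaming PCA include those of Mitliagkas et al. (2013), Jain et al. (2016), Allen-Zhu and Li (2017), Huang et al. (2021) and Gu et al. (2026). Xu and Li (2026) prove rates for Oja's method that adapt to a small tail, including geometric convergence from a random start on exactly low-rank data. Pham et al. (2026) study iterate averaging. There is no conflict with Theorem 1, since the minimax bound on our family is of order $nd^{1-2\delta}$.

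Memory–sample tradeoffs are known for parities (Raz, 2016) and for high-accuracy regression (Sharan et al., 2019; OpenAI, 2026). They are also known for covariances with sparse structure (Shamir, 2014; Dagan and Shamir, 2018; Garg et al., 2026), where the sample-efficient estimator exploits the sparsity. We know of no earlier polynomial separation between ordinary batch PCA and all one-pass algorithms with near-linear memory on i.i.d. data.

Several ingredients come from earlier work.

- Simchowitz et al. (2018) used nearly critical spiked Wigner matrices to bound matrix–vector query complexity. Kacham and Woodruff (2023) studied general adaptive linear measurements.
- The Fisher information bound in Appendix A follows Barnes et al. (2020).
- Appendix B uses the log-determinant potential familiar from Abbasi-Yadkori et al. (2011).
- Appendix C uses the second-moment calculation of Montanari et al. (2015).
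- The condition under which batch PCA succeeds is a finite-sample analogue of the threshold of Bai and Yao (2012).
- Algorithm 1 uses Nesterov's extrapolation around an inner solver, as in Lin et al. (2015). Momentum for stochastic PCA appears in Xu et al. (2018), and acceleration under multiplicative noise in Jain et al. (2018).

**Open questions.** Our results have three limitations.

1. The hard covariances are close to the identity, which is why $n\ge d^5$. We do not prove a gap for $n=O(d)$.
2. The lower bound gives no separation for memory between $d^{5/4}$ and $d^2$.
3. Theorem 2 treats $k=1$ and Gaussian data, and its parameters are tuned.

## 4 Sketch of analysis

This section states the steps behind Theorem 1. Appendices A–D prove them, Appendix E combines them, and Appendix F proves Theorem 2.

**Section 4.1** hides a nearly critical $D\times D$ matrix behind two random frames in a much larger space.

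**Section 4.2** replaces a memory-bounded algorithm by noisy linear measurements of limited total energy.

**Section 4.3** shows that such measurements resolve few directions of the hidden matrix.

**Section 4.4** shows that so few directions do not locate its top eigenvector.

### 4.1 The hard instance

Set
$$N=\lfloor d/2\rfloor,\quad D=\lceil d^{3/4}\rceil,\quad\gamma=D/N,\quad\varepsilon=d^{-1/4+\delta/2},\quad\kappa=\sqrt{d/(4n)},\quad L=\log d.$$
Draw independently $W\sim\mathrm{GOE}(D)$, a uniform unit vector $v\in\mathbb R^D$, and uniform $N\times D$ matrices $O_1,O_2$ with orthonormal columns. Define
$$Y=W+\theta vv^\top,\qquad M=O_1YO_2^\top,\qquad H=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad\Sigma=I+\kappa H,\tag{1}$$
padding $H$ with a zero row and column if $d$ is odd. We write $\mathbb P_\pm$ and $\mathbb E_\pm$ for $\theta=1\pm\varepsilon$. The hard instance is $\mathbb P_+$, and $\mathbb P_-$ serves only for comparison.

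**Lemma 1 (Spectrum).** Let $\mu_1\ge\dots\ge\mu_D$ be the eigenvalues of $Y$, and let $y$ be its top unit eigenvector. With $\mathbb P_+$-probability $1-o(1)$, we have $\langle y,v\rangle^2\ge c\varepsilon$ and
$$|\mu_1-\theta-\theta^{-1}|\le\varepsilon^2d^{-\delta/2},\qquad\Big|\max_{j\ge2}|\mu_j|-2\Big|\le\varepsilon^2d^{-\delta/2},\qquad\sum_{j\ge2}(\mu_1-|\mu_j|)^{-2}\le\frac{CD}\varepsilon.\tag{2}$$

The family $\mathcal S$ consists of the matrices $\Sigma$ in (1) for which (2) holds. Their top eigenvector is $u=(O_1y,O_2y)/\sqrt2$.

### 4.2 From memory to linear measurements

A *measurement scheme* runs for a fixed finite number of steps. At step $t$ it chooses $A_t\in\mathbb R^{N\times N}$, using its past and private randomness, and observes
$$a_t=\langle A_t,M\rangle+\xi_t,$$
where the $\xi_t$ are independent standard normals. Its transcript $\Pi$ consists of its randomness and all pairs $(A_t,a_t)$.

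The scheme has *budget* $q$ if $\mathbb E\sum_t\|A_t\|_F^2\le qN^2$ for every $M$. One unit of budget pays for one product of $M$ with a unit vector, up to noise of norm about one.

**Proposition 1 (Linearization).** Let $S\le T$. For every $S$-bit online algorithm with $T$ samples, there is a scheme of budget $C\kappa^2ST/N^2$ with the following property. Whenever $S\kappa^2\|H\|_F^2\le1/2$, the output of the scheme on $M$ and the output of the algorithm on $N(0,I+\kappa H)$ are within $C\sqrt{ST}\,\kappa^2\|H\|_F^2$ in total variation.

### 4.3 Bounding the number of resolved directions

Given the frames, the scheme measures $\langle B_t,Y\rangle$, where $B_t$ is the symmetric part of $O_1^\top A_tO_2$. Define operators on $\mathrm{Sym}(D)$ by
$$\mathcal F=\frac2D\sum_tB_t\otimes B_t,\qquad\mathcal P=\mathcal F(\mathrm{Id}+\mathcal F)^{-1}.$$
The trace of $\mathcal P$ is a soft count of the directions in which $W$ has been resolved.

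**Proposition 2 (Few directions are resolved).** A scheme of budget $q\ge1$ has $\mathbb E_-\operatorname{tr}\mathcal P\le CqDL^5$.

Up to logarithms, this is the count achieved by $q$ exact matrix–vector products with $Y$. A scheme that knew the frames could resolve far more. The proof shows that the scheme must pay to learn each direction of a frame before it can use that direction.

### 4.4 Crossing the critical point

**Proposition 3 (Indistinguishability).** Let $q'=1+\mathbb E_-\operatorname{tr}\mathcal P/D$.

(i) The laws of $(v,O_1,O_2,\Pi)$ satisfy $\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le C\varepsilon Lq'$.

(ii) If $w\in\mathbb R^D$ is a function of $(O_1,O_2,\Pi)$ with $\|w\|\le1$, then $\mathbb E_-\langle w,v\rangle^2\le CLq'/(\varepsilon D)$.

Finding $u$ therefore takes a budget of about $1/\varepsilon$. Batch PCA instead sees all entries of $H$ at once, each with noise of order $d^{-1/2}$. This adds relative variance of order $D/d=o(\varepsilon)$ to $W$, too little to cross the critical point.

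**Proposition 4 (Batch recovery).** Let $I+\kappa H\in\mathcal S$. Let $\Xi/\sqrt d\sim\mathrm{GOE}(d)$ and $\sigma^2\le\zeta/(50d)$. With probability $1-o(1)$,
$$\lambda_{\max}(H+\sigma\Xi)\ \ge\max_{\|x\|=1,\ \langle x,u\rangle^2\le1-\zeta}x^\top(H+\sigma\Xi)x\ +\ \zeta\varepsilon^2/4.$$

## Appendix A: Proof of Proposition 1

Split the stream into $\lceil T/S\rceil\le2T/S$ blocks of $S$ samples, padding the last block with ignored samples. Fix $\omega$, a block, and the state at its start. The state $m$ at its end is a function of the block and takes at most $2^S$ values. Let $p_H$ be its law. The subscript $0$ refers to $H=0$.

**First-order expansion.** Put
$$U=\tfrac12\sum_{b=1}^S(X_bX_b^\top-I),\qquad\ell=\kappa\langle H,U\rangle,\qquad\nu=\tfrac12S\kappa^2\|H\|_F^2\le\tfrac14.$$
Then $\mathbb E_0\ell=0$, $\mathbb E_0\ell^2=\mathbb E_H\ell=\nu$ and $\mathbb E_0\ell^4\le C\nu^2$.

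Write the likelihood ratio of the block as $1+\ell+e$. The identities just given make $e$ orthogonal to $1$ and to $\ell$. The likelihood ratio has second moment
$$\det(I-\kappa^2H^2)^{-S/2}\le\exp(\nu+2\nu^2),$$
so $\mathbb E_0e^2\le C\nu^2$.

Let $\Gamma_m=\kappa\,\mathbb E_0[U\mid m]$ and $\ell_m=\langle\Gamma_m,H\rangle$. Taking conditional expectations gives
$$\frac{p_H(m)}{p_0(m)}=1+\ell_m+e_m,\qquad\mathbb E_0\ell_m=0,\qquad\mathbb E_0\ell_m^4+\mathbb E_0e_m^2\le C\nu^2.\tag{3}$$

**Size of $\Gamma_m$.** For symmetric $E$ with $\|E\|_F=1$ and for $s\ge2$, Bernstein's inequality for Gaussian quadratic forms gives $\|\langle E,U\rangle\|_{L^s}\le C(\sqrt{Ss}+s)$. Take $E$ parallel to $\Gamma_m$ and $s=s_m:=2+\log(1/p_0(m))$. Hölder's inequality yields
$$\|\Gamma_m\|_F\le C\kappa(\sqrt{Ss_m}+s_m).$$
Since $\mathbb P_0(\log(1/p_0(m))>S+x)\le e^{-x}$, we obtain $\mathbb E_0\|\Gamma_m\|_F^2\le C\kappa^2S^2$.

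**The scheme.** To simulate the block, draw $m,m'$ independently from $p_0$ and observe
$$a=\sqrt{\pi/2}\,\langle\Gamma_m-\Gamma_{m'},H\rangle+\xi.$$
Move to state $m$ if $a>0$, and to $m'$ otherwise. This is one linear measurement of $M$. Its expected squared norm is at most $C\kappa^2S^2$, whatever $M$ and the past may be. Summing over blocks gives the stated budget.

**Accuracy.** Let $\tilde p_H$ be the law of the simulated state, and let $\Phi$ be the normal distribution function. We have $2\Phi(\sqrt{\pi/2}\,x)=1+x+O(x^2)$ on all of $\mathbb R$. Hence
$$\frac{\tilde p_H(m)}{p_0(m)}=2\,\mathbb E_{m'}\Phi\big(\sqrt{\pi/2}\,(\ell_m-\ell_{m'})\big)=1+\ell_m+\tilde e_m,\qquad\mathbb E_0\tilde e_m^2\le C\nu^2.$$
This ratio is at most $2$.

Where $p_H/p_0\ge1/4$, the squared difference of the square roots of the two ratios is at most $4(e_m-\tilde e_m)^2$. Elsewhere it is at most $2$, and by (3) that set has $p_0$-probability at most $C\nu^2$. So the Hellinger affinity of $p_H$ and $\tilde p_H$ is at least $1-C\nu^2$, uniformly in the starting state.

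By induction over blocks, the two state sequences have affinity at least $1-C\nu^2T/S$. Their total variation distance is therefore at most $C\nu\sqrt{T/S}$. ∎

## Appendix B: Proofs for Proposition 2

By (F1), the event $\|Y\|>4$ contributes at most $2D^2e^{-D/4}$ to $\mathbb E_-\operatorname{tr}\mathcal P$. We therefore fix $Y$ with $\|Y\|\le4$. All expectations in this appendix are conditional on $Y$.

For $R\succeq0$ let $\psi_\lambda(R)=\log\det(I+R/\lambda)$. Put
$$Q_1=N^{-2}\sum_tA_tA_t^\top,\qquad Q_2=N^{-2}\sum_tA_t^\top A_t,\qquad R_i=O_i^\top Q_iO_i,$$
and $\Psi(\lambda)=\max_{i=1,2}\mathbb E\psi_\lambda(R_i)$. The budget gives $\mathbb E\operatorname{tr}Q_i\le q$.

### B.1 Auxiliary lemma for Proposition 2

**Lemma 2 (One scale).** Let $\lambda\ge\gamma$, and let $Q\succeq0$ be an $N\times N$ function of $(\Pi,O_2)$. Then
$$\mathbb E\psi_\lambda(O_1^\top QO_1)\le(1+128/L)\,\Psi(2\lambda)+2L^2\,\mathbb E\operatorname{tr}Q.$$
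The same holds with the two frames exchanged.

*Proof.* Define
$$E_t=N^{-1}A_tO_2Y,\qquad Z_t=\sum_{s\le t}\xi_sE_s,\qquad J_t=\Big(I+\frac1{32\lambda}\sum_{s\le t}E_s^\top E_s\Big)^{-1/2},$$
and let $Z,J$ be their final values. The matrix $J$ is a function of $(\Pi,O_2)$. Since $\sum_tE_t^\top E_t=YR_2Y$ and $\|Y\|^2\le16$,
$$\mathbb E\log\det J^{-2}\le\Psi(2\lambda).\tag{4}$$

*Step 1: the score is small after multiplication by $J$.* Both $E_t$ and $J_t$ are determined before $\xi_t$ is drawn, and $J_t^2\preceq J_{t-1}^2$. Thus
$$\mathbb E\|Z_tJ_t\|_F^2\le\mathbb E\|Z_{t-1}J_{t-1}\|_F^2+\mathbb E\operatorname{tr}(J_t^2E_t^\top E_t).$$
By concavity of $\log\det$, the last trace is at most $32\lambda(\log\det J_t^{-2}-\log\det J_{t-1}^{-2})$. Summing and using (4),
$$\mathbb E\|ZJ\|_F^2\le32\lambda\,\Psi(2\lambda).\tag{5}$$

*Step 2: integration by parts.* Split $Q=Q_>+Q_\le$ spectrally at the threshold $1/L$. Given $(\Pi,O_2)$, the frame $O_1$ has a density, relative to the uniform law, proportional to
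$$\exp\Big(-\frac12\sum_t\big(a_t-\langle A_t,O_1YO_2^\top\rangle\big)^2\Big).$$
The Euclidean gradient of its logarithm is $NZ$.

Take an orthonormal eigenbasis of $J$ and a vector $b$ in it. Condition also on the images under $O_1$ of the other basis vectors. Then $o=O_1b$ ranges over the unit sphere of a space $\mathcal E$ of dimension $N'=N-D+1\ge N/2$.

On this sphere, the function $\phi(o)=o^\top Q_\le o$ has gradient $2(I-O_1O_1^\top)Q_\le o$ and Laplacian $2\operatorname{tr}(Q_\le|_{\mathcal E})-2N'\phi$. Integrating by parts against the conditional density gives
$$N'\,\mathbb E[\phi(o)\mid\Pi,O_2]\le\operatorname{tr}Q+N\,\mathbb E\big[\langle(I-O_1O_1^\top)Q_\le o,\,Zb\rangle\mid\Pi,O_2\big].$$

Multiply by $\|Jb\|^2\le1$, sum over the basis, and take expectations. With $x=\mathbb E\|Q_\le^{1/2}O_1J\|_F^2$, the Cauchy–Schwarz inequality and $\|Q_\le\|\le1/L$ give
$$x\le2\gamma\,\mathbb E\operatorname{tr}Q+2\sqrt{x\,\mathbb E\|ZJ\|_F^2/L}.$$
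Together with (5), this implies
$$x\le4\gamma\,\mathbb E\operatorname{tr}Q+128\lambda\,\Psi(2\lambda)/L.\tag{6}$$

*Step 3: conclusion.* Since $J^{-2}\succeq I$ and $\|O_1J\|\le1$,
$$\begin{aligned}\psi_\lambda(O_1^\top QO_1)&\le\log\det J^{-2}+\psi_\lambda(JO_1^\top QO_1J)\\&\le\log\det J^{-2}+\psi_\lambda(Q_>)+\lambda^{-1}\|Q_\le^{1/2}O_1J\|_F^2.\end{aligned}$$
The function $s\mapsto s^{-1}\log(1+s/\lambda)$ is decreasing, so
$$\psi_\lambda(Q_>)\le L\log\big(1+1/(L\gamma)\big)\operatorname{tr}Q\le L^2\operatorname{tr}Q.$$
Now apply (4) and (6). Transposing $M$ exchanges the frames. ∎

### B.2 Proof of Proposition 2

Apply Lemma 2 to $Q_1$ and to $Q_2$. For $\lambda\ge\gamma$ this gives
$$\Psi(\lambda)\le(1+128/L)\Psi(2\lambda)+2L^2q.$$
For $\lambda\ge1$ we have $\Psi(\lambda)\le q$. At most $2L$ doublings take $\gamma$ past $1$, so
$$\Psi(2\gamma)\le\Psi(\gamma)\le CqL^3.\tag{7}$$

If $P$ is the spectral projector of a matrix $R\succeq0$ on $(\gamma,\infty)$, then
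$$\operatorname{rank}P+\gamma^{-1}\operatorname{tr}((I-P)R)\le2\psi_\gamma(R),\tag{8}$$
because $\min(1,s)\le2\log(1+s)$. Let $P_2$ be this projector for $R_2$, and set
$$Q'=\frac1{\gamma N^2}\sum_tA_tO_2(I-P_2)O_2^\top A_t^\top,\qquad R'=O_1^\top Q'O_1.$$
The matrix $Q'$ is a function of $(\Pi,O_2)$, and $\operatorname{tr}Q'\le2\psi_\gamma(R_2)$ by (8). Lemma 2 and (7) give $\mathbb E\psi_\gamma(R')\le CqL^5$.

Let $P_1$ be the spectral projector of $R'$ on $(\gamma,\infty)$. Let $\mathcal U$ be the space of symmetric matrices that vanish on the ranges of $P_1$ and $P_2$. Its codimension is at most $D(\operatorname{rank}P_1+\operatorname{rank}P_2)$. Moreover,
$$\operatorname{tr}(\mathcal F|_{\mathcal U})\le\frac2D\sum_t\|(I-P_1)O_1^\top A_tO_2(I-P_2)\|_F^2=\frac{2D}\gamma\operatorname{tr}((I-P_1)R').$$
Use $\mathcal P\preceq\mathcal F$ on $\mathcal U$ and $\mathcal P\preceq\mathrm{Id}$ on its complement. By (8),
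$$\operatorname{tr}\mathcal P\le2D\psi_\gamma(R_2)+4D\psi_\gamma(R').$$
Taking expectations completes the proof. ∎

## Appendix C: Proof of Proposition 3

The frames are independent of $(W,v)$, so in this appendix we include them in $\Pi$.

**Gaussian structure.** For a fixed $E\in\mathrm{Sym}(D)$, let $P_E$ be the law of $\Pi$ when $Y=W+E$. Given the past, $Y$ is Gaussian, with mean affine in $E$ and covariance independent of $E$. Hence, given the past and $B_t$, the standardized innovation of $a_t$ has the form
$$e_t=\tilde a_t-\langle G_t,E\rangle.$$
Here $\tilde a_t$ and $G_t$ are functions of the transcript that do not depend on $E$, and $G_t$ is known before $a_t$. Under $P_E$ the $e_t$ are independent standard normals. Up to a term free of $E$, the log-likelihood is $-\frac12\sum_te_t^2$.

Its Hessian in $E$ can also be computed directly. The log-likelihood of $Y$ is quadratic with Hessian $-\frac D2\mathcal F$. Convolving the likelihood with the law of $W$ turns this Hessian into $-\frac D2\mathcal P$. Thus $\sum_tG_t\otimes G_t=\frac D2\mathcal P$.

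The score $s=\sum_te_tG_t$ is a martingale sum, and so
$$\mathbb E_E[s\otimes s]=\tfrac D2\,\mathbb E_E\mathcal P,\qquad\mathrm{KL}(P_E\|P_{E'})=\tfrac D4\,\mathbb E_E\langle E-E',\mathcal P(E-E')\rangle.\tag{9}$$

**Overlap requires information.** Let $\theta=1-\varepsilon$, and let $\mathcal I$ be the mutual information between $v$ and $\Pi$ under $\mathbb P_-$. For fixed $0\preceq Q\preceq I$ and $0<\tau<1$, Jensen's inequality over the length of a standard Gaussian vector gives
$$\log\mathbb E_ve^{\tau Dv^\top Qv/2}\le-\tfrac12\log\det(I-\tau Q)\le\tfrac12\operatorname{tr}Q\,\log\tfrac1{1-\tau}.\tag{10}$$
If $Q$ is a function of $\Pi$, the Donsker–Varadhan inequality then yields
$$\tfrac{\tau D}2\,\mathbb E_-v^\top Qv\le\mathcal I+\tfrac12\,\mathbb E_-\operatorname{tr}Q\,\log\tfrac1{1-\tau}.\tag{11}$$

**Information requires overlap.** Define a symmetric matrix $Q$ by
$$x^\top Qx=\frac1{2(D+1)}\sum_{b}\big\langle bx^\top+xb^\top,\ \mathcal P(bx^\top+xb^\top)\big\rangle,$$
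where $b$ runs over an orthonormal basis of $\mathbb R^D$. The sum does not depend on the basis. From $0\preceq\mathcal P\preceq\mathrm{Id}$ we get $0\preceq Q\preceq I$. Also $\operatorname{tr}Q=2\operatorname{tr}\mathcal P/(D+1)$.

Let $h$ be the posterior density of $v$ given $\Pi$. The derivative of $\log h$ at $v$ in a direction $b\perp v$ is $\theta\langle s,bv^\top+vb^\top\rangle$. By (9),
$$\mathbb E_-\|\nabla\log h(v)\|^2\le\theta^2D(D+1)\,\mathbb E_-v^\top Qv.$$
Apply (F4). Since $\varepsilon(D-1)\ge4$,
$$\mathcal I\le\theta\,\frac{D+1}{D-1}\cdot\frac{\theta D}2\,\mathbb E_-v^\top Qv\le\Big(1-\frac\varepsilon2\Big)\frac{\theta D}2\,\mathbb E_-v^\top Qv.$$
In particular $\mathcal I$ is finite. Substituting (11) with $\tau=\theta$ and rearranging,
$$\mathcal I\le\varepsilon^{-1}\log(1/\varepsilon)\,\mathbb E_-\operatorname{tr}Q\le2Lq'/\varepsilon.\tag{12}$$
Part (ii) follows from (12) and from (11) with $\tau=1/2$ and the matrix $ww^\top$.

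**Part (i).** Let $\bar P=\mathbb E_vP_{\theta vv^\top}$. The likelihood ratio of $Y$ against $W$ has second moment $\mathbb E\exp(\theta^2D\langle v,v'\rangle^2/2)$, where $v'$ is an independent copy of $v$. By (10) this is at most $(1-\theta^2)^{-1/2}$. Data processing gives $\mathrm{KL}(\bar P\|P_0)\le L$. Therefore
$$\mathbb E_v\mathrm{KL}(P_{\theta vv^\top}\|P_0)=\mathcal I+\mathrm{KL}(\bar P\|P_0)\le3Lq'/\varepsilon.$$
Finally, the second formula in (9) shows that
$$\mathrm{KL}(P_{\theta vv^\top}\|P_{(1+\varepsilon)vv^\top})=(2\varepsilon/\theta)^2\,\mathrm{KL}(P_{\theta vv^\top}\|P_0).$$
Averaging over $v$ proves (i). ∎

## Appendix D: Proofs for the hard instance

### D.1 Proof of Lemma 1

Here $\theta=1+\varepsilon$. We have $D^{-2/3}\le\varepsilon^2d^{-\delta}$. So (F1), applied to $\pm W$, and interlacing give the second claim in (2).

For $z-2$ of order $\varepsilon^2$, the error in (F2) is at most $\varepsilon d^{-2\delta/3}$ if $a$ is small enough, because $D\varepsilon^3\ge d^{3\delta/2}$. In the same range, $-m_{\rm sc}'(z)$ is of order $1/\varepsilon$.

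A number $z$ above the spectrum of $W$ is an eigenvalue of $Y$ exactly when $v^\top(z-W)^{-1}v=1/\theta$. The left side decreases in $z$. Also $m_{\rm sc}(z_*)=1/\theta$ at $z_*=\theta+1/\theta=2+\varepsilon^2/\theta$. Applying (F2) at $z_*\pm\varepsilon^2d^{-\delta/2}$ places a root between these two points, which proves the first claim.

Put $z_1=2+\varepsilon^2/4$ and $z_2=2+\varepsilon^2/2\le\mu_1$. Let $x$ be $v$ or a coordinate vector. By (F2) and a union bound,
$$x^\top(\mu_1\mp W)^{-2}x\le\frac{x^\top(z_1\mp W)^{-1}x-x^\top(z_2\mp W)^{-1}x}{z_2-z_1}\le\frac C\varepsilon.$$
Summing over the coordinate vectors and using interlacing gives the third claim. Finally, $y$ is parallel to $(\mu_1-W)^{-1}v$, so
$$\langle y,v\rangle^2=\frac{\theta^{-2}}{v^\top(\mu_1-W)^{-2}v}\ge c\varepsilon.\qquad∎$$

### D.2 Proof of Proposition 4

The eigenvalues of $H$ are the numbers $\pm\mu_j$ and $d-2D$ zeros. Work in an eigenbasis of $H$. Let $s_2\le\dots\le s_d$ be the distances from $\mu_1$ to the other eigenvalues, and put $\rho_p=\sum_js_j^{-p}$. By (2) and $D/\varepsilon=o(d)$,
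$$s_2=(1+o(1))\varepsilon^2,\qquad\rho_2=(1/4+o(1))d.\tag{13}$$
Hence $\sigma^2\rho_2\le\zeta/100$ and $\sigma\le s_2d^{-\delta}$. Put $z=\mu_1+\sigma^2\rho_1$.

**Upper bounds.** Let $\chi$ be a standard Gaussian vector. On the unit sphere, the increments of $x^\top\Xi x$ are dominated in variance by those of $2\langle\chi,x\rangle$. By the Sudakov–Fernique inequality, the expected maximum of $x^\top(H+\sigma\Xi)x$ over any subset of the sphere is at most that of $x^\top Hx+2\sigma\langle\chi,x\rangle$.

For $0<s\le s_i$ we have
$$\mathbb E\max_{x_i}\big[2\sigma\chi_ix_i-(s_i-s/2)x_i^2\big]=\frac{\sigma^2}{s_i-s/2}\le\sigma^2\Big(\frac1{s_i}+\frac s{s_i^2}\Big).$$
We use this in two ways.

- On the set $\langle x,u\rangle^2\le1-\zeta$, we have $x^\top Hx\le\mu_1-\zeta s_2/2-\sum_{i\ge2}(s_i-s_2/2)x_i^2$. The expected maximum is at most $z-0.49\,\zeta s_2+2\sigma$.
- On the span of eigenvectors $j,\dots,d$, we have $x^\top Hx=\mu_1-s_j/2-\sum_{i\ge j}(s_i-s_j/2)x_i^2$. The expected maximum is at most $z-0.49\,s_j$.

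By Gaussian concentration, all these maxima are within $s_2d^{-\delta/2}$ of their means, except with probability $2d\exp(-cd^\delta)$. Call this event $\mathcal G$. On $\mathcal G$, the constrained maximum in the proposition is at most $z-0.4\,\zeta s_2$. It remains to show that $\lambda_{\max}(H+\sigma\Xi)\ge z-o(s_2)$.

**The resolvent on $u^\perp$.** Let $H',\Xi'$ be the compressions of $H,\Xi$ to $u^\perp$, and set
$$G_0=(\mu_1-H')^{-1},\qquad G=(z-H'-\sigma\Xi')^{-1}.$$
On $\mathcal G$, the min–max principle shows that the ordered eigenvalues of $G^{-1}$ are at least $s_j/3$. So $G\succ0$, $\operatorname{tr}G^2\le9\rho_2$ and $\operatorname{tr}G^4\le81\rho_2/s_2^2$.

Start from $G-G_0=G_0(\sigma\Xi'-\sigma^2\rho_1)G$, take traces, and integrate by parts in $\Xi'$. With $F=\operatorname{tr}G-\rho_1$, this gives
$$\mathbb E\big[F\,(1-\sigma^2\operatorname{tr}(G_0G))\big]=\sigma^2\,\mathbb E\operatorname{tr}(G_0G^2).\tag{14}$$
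The Gaussian Poincaré inequality gives $\operatorname{Var}F\le2\sigma^2\,\mathbb E\|G^2\|_F^2\le C/s_2^2$.

To make these expectations finite, we evaluate them at $z+\mathrm id^{-20}$. Every quantity is then polynomially bounded, so the complement of $\mathcal G$ contributes $o(1)$. On $\mathcal G$ each quantity changes by $o(1)$. Both relations therefore hold conditionally on $\mathcal G$, up to $o(1)$.

On $\mathcal G$ the right side of (14) is nonnegative, and $0\le\sigma^2\operatorname{tr}(G_0G)\le3\sigma^2\rho_2\le0.03$. It follows that $\mathbb E[F\mid\mathcal G]\ge-C/s_2$. Since $\sigma^2/s_2\le s_2d^{-2\delta}$, Chebyshev's inequality gives
$$\sigma^2\operatorname{tr}G\ge\sigma^2\rho_1-o(s_2)$$
with probability $1-o(1)$.

**A trial vector.** The vector $b=(I-uu^\top)\Xi u$ is standard Gaussian on $u^\perp$ and independent of $G$. Thus $\sigma^2b^\top Gb=\sigma^2\operatorname{tr}G+O_P(\sigma)$. For $x=u+\sigma Gb$, with probability $1-o(1)$,
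$$x^\top(H+\sigma\Xi-z)x=-\sigma^2\rho_1+\sigma u^\top\Xi u+\sigma^2b^\top Gb\ge-o(s_2).$$
As $\|x\|\ge1$, we conclude that $\lambda_{\max}(H+\sigma\Xi)\ge z-o(s_2)$. ∎

## Appendix E: Proof of Theorem 1

**(a)** We have $\|\Sigma-I\|\le3\kappa=o(1)$. By (13),
$$V(\Sigma)=(1+o(1))\kappa^{-2}\rho_2=(1+o(1))n.$$
Take $g=\frac23\kappa\varepsilon^2$ and $\hat\lambda=1+\kappa(\theta+\theta^{-1}+\varepsilon^2d^{-\delta/2})$, with $\theta=1+\varepsilon$. The remaining claims follow from (2).

**(b)** Let $m=\lceil200n/\zeta\rceil$. By (F3), up to $o(1)$ in total variation, the empirical covariance is
$$\Sigma^{1/2}(I+\Xi/\sqrt m)\Sigma^{1/2}=I+\kappa(H+\sigma\Xi+E).$$
Here $\sigma^2=1/(\kappa^2m)\le\zeta/(50d)$, and $\|E\|=O_P(\sqrt{d/m})=o_P(\varepsilon^2)$. By Proposition 4, with probability $1-o(1)$ its top eigenvector has squared overlap greater than $1-\zeta$ with $u$.

**(c)** An algorithm may ignore samples, so we can assume $T=\lfloor nd^{5/4-\delta}/S\rfloor\ge S$. Then $\kappa^2ST\le d^{9/4-\delta}$. Proposition 1 gives a scheme of budget $q=Cd^{1/4-\delta}$.

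On $\mathcal S$ we have $\|H\|_F^2\le18D$ and $\kappa\le d^{-2}$. So the hypothesis of Proposition 1 holds, and the simulation error is at most
$$Cd^{9/8}\cdot d^{-2}\cdot d^{3/4}=Cd^{-1/8}.$$
Since $\mathbb P_+(\Sigma\in\mathcal S)=1-o(1)$, it suffices to show that the scheme succeeds with $\mathbb P_+$-probability $o(1)$.

Split its output into blocks $\hat w_1,\hat w_2\in\mathbb R^N$, and put $w=(O_1^\top\hat w_1+O_2^\top\hat w_2)/\sqrt2$. Then $\|w\|\le1$, and $\langle\hat w,u\rangle=\langle w,y\rangle$ on $\mathcal S$.

Under $\mathbb P_+$, given $(Y,O_1,O_2,\Pi)$, the vector $v$ has density proportional to $\exp(\theta Dv^\top Yv/2)$. This density is invariant under the reflection $v\mapsto v-2\langle y,v\rangle y$. At least one of $v$ and its reflection has inner product with $w$ of magnitude at least $|\langle w,y\rangle\langle y,v\rangle|$. By Lemma 1,
$$\mathbb P_+\big(\langle w,y\rangle^2\ge\zeta\big)\le2\,\mathbb P_+\big(\langle w,v\rangle^2\ge c\zeta\varepsilon\big)+o(1).$$

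Proposition 2 gives $\varepsilon Lq'\le CL^6d^{-\delta/2}=o(1)$. By Proposition 3, Pinsker's inequality and Markov's inequality,
$$\mathbb P_+\big(\langle w,v\rangle^2\ge c\zeta\varepsilon\big)\le C\sqrt{\varepsilon Lq'}+\frac{C\,\varepsilon Lq'}{\zeta D\varepsilon^3}=o(1).\qquad∎$$

## Appendix F: Proof of Theorem 2

The algorithm is scale invariant, so assume $\lambda_1=1$ and work in an eigenbasis of $\Sigma$. Write $V=V(\Sigma)$ and $r=r(\Sigma)$, and note that $r\le V$. Treating the cases $\lambda_2\ge1/2$ and $\lambda_2<1/2$ separately gives
$$g^{-2}\le16(1+V),\qquad r/\Delta^2\le\min(r,1)/g^2\le16V.\tag{15}$$
Put $s_j=\hat\lambda-\lambda_j$. For large $C_1$ we have $0\le\eta s_j\le1$.

**One epoch.** Consider a stage started at a fixed unit vector $w_0$. Let $\mathcal E<\infty$ be the largest value of $\mathbb E\|z\|^2$ during the stage. In coordinate $j$, successive epochs satisfy
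$$w_{k+1,j}=a_j\big((1+\beta)w_{k,j}-\beta w_{k-1,j}\big)+\xi_{k+1,j},\qquad a_j=(1-\eta s_j)^B,$$
where the $\xi_k$ are martingale differences.

For Gaussian data and fixed $z$, the $j$th coordinate of $XX^\top z$ has variance at most $2\lambda_j\|z\|^2$. Summing over the epoch gives
$$\mathbb E\xi_{k,j}^2\le v_j\mathcal E,\qquad v_j:=\frac{2\lambda_j}{B\Delta\max(\Delta,s_j)}.$$
The same bound holds for the noise accumulated partway through an epoch. For $j\ge2$ we also have $1-a_j\ge\frac12\min(1,s_j/\Delta)\ge\alpha^2$.

**The scalar recursion.** For $a\in[0,1]$, consider $x_{k+1}=a((1+\beta)x_k-\beta x_{k-1})$. Let $h_k$ be the solution with $(x_{-1},x_0)=(0,1)$. Let $p_k=h_k-a\beta h_{k-1}$ be the solution with $(x_{-1},x_0)=(1,1)$. We need four properties.

1. We have $|h_k|\le2/\alpha$. Indeed, both characteristic roots have modulus at most $1$, and one has modulus at most $\sqrt\beta\le1-\alpha/2$.
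2. If $a\le1-\alpha^2$, the roots are conjugate, with modulus at most $1-\alpha$. Hence $|h_k|\le(k+1)(1-\alpha)^k$, and $p_K^2\le e^{-C_0\Lambda}$ for large $C_0$.
3. For $a<1$, the variance formula for a second-order autoregression gives
$$\sum_kh_k^2=\frac{1+a\beta}{(1-a\beta)(1-a)(1+a+2a\beta)}\le\frac1{(1-a)^2}.$$
4. We have $|p_k|\le1$. For $a<1$ this holds because $(1-a)p_k^2+(p_k-p_{k-1})^2$ is nonincreasing, by the descent inequality for a unit gradient step on $(1-a)x^2/2$. Also $1-p_K=(1-a)\sum_{k<K}h_k$.

Let $\rho$ be the value of $p_K$ at $a=a_1$. By properties 1 and 4,
$$0\le1-\rho\le\frac{2Ks_1}{\alpha\Delta}\le\frac{8C_0\Lambda s_1}{g}\le\frac12,$$
where the last step uses the assumption on $\hat\lambda$.

**One stage.** By properties 1 and 3, the noise contributes at most $\nu_1\mathcal E$ to the second moment of the first coordinate, and at most $\nu_\perp\mathcal E$ to all the others together. Here, by (15),
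$$\nu_1:=\frac{4Kv_1}{\alpha^2}\le\frac{CC_0\Lambda(1+V)}B,\qquad\nu_\perp:=\sum_{j\ge2}\frac{v_j}{(1-a_j)^2}\le\frac8B\Big(V+\frac r{\Delta^2}\Big)\le\frac{CV}B.$$
Let $\nu=\nu_1+\nu_\perp$. Property 4 gives $\mathbb E\|w_k\|^2\le1+\nu\mathcal E$. Accounting for the extrapolation and the noise within an epoch,
$$\mathcal E\le9(1+\nu\mathcal E)+\nu\mathcal E.$$
For large $C_1$ we have $\nu\le1/20$, and so $\mathcal E\le18$.

A stage is a random linear map $\Phi$, and different stages are independent. We have shown that, for each fixed unit vector $w$,
$$\mathbb E\|\Phi w-\rho\langle u,w\rangle u\|^2\le18\nu+e^{-C_0\Lambda},\qquad\mathbb E\|(I-uu^\top)\Phi w\|^2\le18\nu_\perp+e^{-C_0\Lambda}.\tag{16}$$
Choose $C_0$ and then $C_1$ large. By Markov's inequality, for each fixed $w$,
$$\|\Phi w-\rho\langle u,w\rangle u\|\le\|w\|/100\tag{17}$$
except with probability $1/(100R)$.

**Global convergence.** Call $w$ *aligned* if $|\langle u,w\rangle|\ge\|w\|/8$. Suppose (17) holds.

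- If $w$ is aligned, then $\Phi w$ is aligned and $|\langle u,\Phi w\rangle|\ge|\langle u,w\rangle|/3$.
- If $w$ is not aligned, then $\|\Phi w\|\le\|w\|/7$.

Let $\bar\Phi$ be the product of the first $R$ stage maps. With probability $0.98$, (17) holds along two trajectories: the one started at the Gaussian vector $w$, and the one started at $u$.

The second trajectory shows that $\|\bar\Phi^\top u\|\ge|u^\top\bar\Phi u|\ge3^{-R}$. Since $w$ is independent of $\bar\Phi$, outside a further event of probability $0.02$ we have
$$|\langle u,\bar\Phi w\rangle|\ge3^{-R}/100,\qquad\|w\|\le10\sqrt d.$$
If the first trajectory were never aligned, we would get $\|\bar\Phi w\|\le10\sqrt d\,7^{-R}<3^{-R}/100$, a contradiction. So $\bar\Phi w$ is aligned.

In the last stage, (17) keeps the component along $u$ above $\|\bar\Phi w\|/24$. The second bound in (16) and Markov's inequality then give $\tan^2(\hat w,u)\le\zeta/2$. The total failure probability is at most $0.06$. The number of samples is $(R+1)KB$, as claimed.

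**Finite precision.** A rounding error made at one update is carried to the output by a linear map independent of the past. The calculation of $\mathcal E$, started from that error and using property 1, bounds its $L^2$ amplification by $C^{R+1}/\alpha\le(2d/\zeta)^C$. The same bound controls the size of all iterates. On the success event, the final norm is at least $(2d/\zeta)^{-C}$.

By Markov's inequality, fixed-point arithmetic with $O(\log(dT/\zeta))$ bits per coordinate therefore avoids overflow and preserves error at most $\zeta$, except with additional probability $0.01$. The algorithm stores three vectors. ∎
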